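# The Optimal Additive Error of No-Substitution $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-median clustering of an unknown distribution on a bounded metric space, where the centers are chosen irrevocably from a stream of $m$ i.i.d. examples. Hess and Sabato (2020) attained the best possible approximation factor, $2$, with an additive error of $\tilde O(\sqrt{k^3/m})$. We show that for every $k\ge2$, the optimal additive error at this factor is
$$\tilde\Theta\big(\min\{\sqrt{k/m},\ k\,m^{-2/3}\}\big).$$
The lower bound holds on a weighted star, even for offline algorithms that select their centers from the sample. A no-substitution algorithm matches it. For fixed $k$, this algorithm converges polynomially faster than offline empirical risk minimization. For $k\ge3$, we also determine the optimal additive error, up to logarithms, at every factor between $2$ and $3$.

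## 1 Introduction

In many uses of clustering, the centers must be actual examples, such as users or patients, and an example is available only when it arrives. Hess and Sabato (2020) modeled this by the *no-substitution* setting. An algorithm watches $m$ i.i.d. examples and accepts or rejects each one on arrival. It accepts at most $k$ of them, and is judged by their $k$-median risk on the underlying distribution.

The optimal risk $R^*$ may require centers that never appear in the stream, so no approximation factor below $2$ is possible. The algorithm SKM2 of Hess and Sabato has risk $2R^*+\tilde O(\sqrt{k^3/m})$. They compare it with offline empirical risk minimization (ERM), which has risk $2R^*+\tilde O(\sqrt{k/m})$. Since the factor is optimal, only the additive error can be improved. One might expect the offline bound to be the limit. We show that this is so only up to $m\approx k^3$, which is where the guarantee of SKM2 starts to be non-trivial.

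**Our contributions.** We prove that for $k\ge2$, every algorithm that selects centers from the sample has additive error $\Omega(\min\{\sqrt{k/m},km^{-2/3}\})$ at factor $2$. We match this up to logarithms with a no-substitution algorithm, PSKM. More generally, for $k\geq 3$ and $\gamma\in[0,1]$, the optimal additive error at factor $2+\gamma$ is, up to logarithms,
$$\Psi(k,m,\gamma):=\min\Big\{\sqrt{\frac km},\ \ \frac{k}{m^{2/3}},\ \ \frac{k}{\gamma m},\ \ \frac{k^{3/2}}{\sqrt\gamma\, m}\Big\}.$$
The last two terms are infinite when $\gamma=0$. We also show that for $k=1$ the optimal error at factor $2$ is $\tilde\Theta(1/m)$, and that ERM has error $\Omega(m^{-1/2})$ for every fixed $k$. Like SKM2, our algorithm takes time exponential in $k$.

### Related Work

The closest work is Hess and Sabato (2020). We use two of their ideas: replacing an optimal center by an example from a low distance quantile around it, and evaluating partial solutions by a backward recursion over sub-samples. Their tightness result concerns the multiplicative factor of one algorithm. Moshkovitz (2021), Bhattacharjee and Moshkovitz (2021) and Hess et al. (2021) study no-substitution clustering with purely multiplicative guarantees and more than $k$ centers.

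Offline clustering from a sample was analyzed by Mishra et al. (2001), Czumaj and Sohler (2007) and Ben-David (2007). The uniform convergence bound of Ben-David gives the ERM guarantee above. Czumaj and Sohler use multiplicative concentration to obtain small additive errors at factors strictly above $2$. We know of no earlier rate faster than $m^{-1/2}$ at factor exactly $2$ for general $k$, even offline.

Our lower bound perturbs the masses of paired atoms and applies Assouad's method, as Bartlett et al. (1998) do for vector quantization. The new difficulty is that the algorithm has to be worse than *twice* the optimum. The penalty in PSKM is in the spirit of variance penalization (Maurer and Pontil, 2009). It is built from the radii that Mettu and Plaxton (2003) introduced for facility location, and that Bădoiu et al. (2005) estimated by sampling.

## 2 Setting and Preliminaries

Let $(\mathcal X,\rho)$ be a metric space with a measurable metric $\rho\le1$, and let $P$ be a distribution on it. Throughout, $X,Y\sim P$ are independent, $\mathbb Ef$ means $\mathbb E[f(Y)]$, and $t_+:=\max\{t,0\}$. For a set or sequence $T$ of centers, let $f_T(y):=\min_{x\in T}\rho(x,y)$ and $R(P,T):=\mathbb Ef_T$. The average of $f_T$ on a sample $S$ is $R(S,T)$. As in Hess and Sabato (2020), we assume that some $\mathrm{OPT}\in\mathcal X^k$ minimizes the risk. We write $R^*:=R(P,\mathrm{OPT})$.

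A *sample-based* algorithm receives $S\sim P^m$ and outputs at most $k$ of its elements, denoted $T_{\rm out}$. It may be randomized. It is a *no-substitution* algorithm if it decides on each element before seeing the next. Both of our bounds are stated using
$$\psi(k,m,w):=\min\big\{\sqrt{kw/m},\ \ k\,w^{1/3}m^{-2/3}\big\}.$$

We use the following form of Bernstein's inequality.

**Lemma 2.1.** *Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,B]$ with mean $\mu$. For $\lambda\in(0,1]$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$|\hat\mu-\mu|\le\lambda\mu+Bu/(\lambda n).$$

*Proof.* The variance is at most $B\mu$, so Bernstein's inequality bounds the deviation by $\sqrt{2B\mu u/n}+Bu/(3n)$. The first term is at most $\lambda\mu+Bu/(2\lambda n)$. ∎

## 3 A Lower Bound on the Additive Error

**Theorem 3.1.** *Let $k\ge2$ and $m\ge64k$, and fix a sample-based algorithm.*

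*(a) Let $w\in[32k/m,1/2]$, with $w=1/2$ if $k=2$. There is a distribution on a weighted star with $R^*\le w$ such that, with probability at least $1/7$,*
$$R(P,T_{\rm out})\ge2R^*+2^{-11}\psi(k,m,w).$$

*(b) There is a distribution with $R^*=0$ such that $R(P,T_{\rm out})\ge k/(16m)$ with probability at least $1/7$.*

The idea of part (a), for constant $w$, is as follows. The star has a diffuse core of leaves and about $2k$ atoms of mass about $v$. Failing to identify the heavier atoms costs about $k\sqrt{v/m}$. The optimum spends one center on the hub, and we need the algorithm to spend a center on the core in return. To force this, we lengthen the edges of the atoms by about $v$. This raises $2R^*$ by only about $kv^2$ more than it raises the algorithm's risk. The two terms balance at $v\approx m^{-1/3}$.

*Proof.* We use twice the following fact: a random variable $H\in[0,d]$ with $\mathbb EH\ge d/4$ satisfies $\mathbb P[H\ge d/8]\ge1/7$.

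**The construction.** Assume first that $k\ge3$, and set
$$d:=k-2,\qquad v:=\tfrac1{64}\min\{w/k,\ (w^2/m)^{1/3}\},\qquad \alpha:=\frac1{4\sqrt{mv}},\qquad \eta:=\frac{8v}w .$$
Then $\eta\le1$. Since $mw\ge32k\ge64$, we have $mv\ge1/4$, and so $\alpha\le1/2$.

The star has a hub $o$, a *core* $U=[0,1]$ of leaves with edges of length $1$, and *atoms* $z_0$ and $z_{j,\pm}$, $j\in[d]$, with edges of length $1+\eta$. We divide all distances by $4$ at the end.

For $\omega\in\{\pm1\}^d$, define $P_\omega$ as follows. It spreads mass $w$ uniformly on $U$, gives mass $v(1\pm\omega_j\alpha)$ to $z_{j,\pm}$, and gives the remaining mass, which exceeds $2v$, to $z_0$. The hub has mass zero, so $T_{\rm out}$ consists of leaves almost surely.

The $d$ lighter paired atoms have total mass $M_0:=dv(1-\alpha)$. Taking $o$, $z_0$ and the $d$ heavier atoms as centers gives
$$R^*\le w+(1+\eta)M_0. \tag{1}$$

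**The form of the output.** For a set $T$ of leaves, let $M(T)$ be the mass of the atoms outside $T$. Then
$$R(P_\omega,T)=\begin{cases}2w+(2+\eta)M(T)& T\cap U\ne\emptyset,\\ (2+\eta)w+(2+2\eta)M(T)& T\cap U=\emptyset.\end{cases}$$
We modify $T_{\rm out}$ without using $\omega$ and without increasing its risk. First pad it to $k$ distinct leaves. If it misses $U$, exchange a paired atom for a core leaf. This saves at least $\eta w=8v$ and costs at most $6v$. Next, exchange surplus core leaves for atoms. Finally, if $z_0$ is absent, exchange a paired atom for it. The resulting set $T$ consists of one core leaf, $z_0$, and $d$ paired atoms.

Let $\hat\omega_j=1$ if $z_{j,+}\in T$, and $\hat\omega_j=-1$ otherwise. Let $H:=|\{j:\hat\omega_j\ne\omega_j\}|$. The paired atoms in $T$ and the heavier atoms are two sets of size $d$ whose symmetric difference has size at least $H$. Hence $M(T)\ge M_0+\alpha vH$, and by (1),
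$$R(P_\omega,T)-2R^*\ \ge\ 2\alpha vH-\eta dv\ \ge\ \Big(\frac H2-\frac d{64}\Big)\sqrt{\frac vm}. \tag{2}$$
The last step uses $v^{3/2}\le w/(512\sqrt m)$.

**The number of mistakes.** If $\omega$ and $\omega'$ differ in one coordinate, then
$$\mathrm{KL}(P_\omega^m\|P_{\omega'}^m)=2m\alpha v\ln\frac{1+\alpha}{1-\alpha}\le8m\alpha^2v=\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So for a uniformly random $\omega$, each $\hat\omega_j$ is wrong with probability at least $1/4$. Some fixed $\omega$ therefore has $\mathbb EH\ge d/4$, and for this $\omega$ we have $H\ge d/8$ with probability at least $1/7$.

Since $\sqrt{v/m}=\psi(k,m,w)/(8k)$ and $d\ge k/3$, the right-hand side of (2) is then at least $\psi(k,m,w)/512$. Dividing the distances by $4$ gives $\rho\le1$, $R^*\le w$, and the claimed bound.

For $k=2$, take $d=1$, delete $z_0$, and add its mass to the core. A heavier core only increases the saving in the first exchange, and its mass cancels in (2). After scaling, the hub alone gives $R^*\le1/2$.

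**Part (b).** Take $k$ points at mutual distance $1$, of which $k-1$ have mass $1/m$. Each of these is absent from $S$ with probability at least $1/4$. If $H$ of them are absent, the risk is at least $H/m$. Apply the fact above with $d=k-1$. ∎

## 4 Obtaining the Optimal Additive Error: PSKM

We now give a no-substitution algorithm that matches Theorem 3.1, called PSKM (Penalized Sequential K-Median). It rests on a dichotomy. If the stream offers centers with risk well below $2R^*$, then this margin absorbs the estimation error. Otherwise, we show that $2\rho(\cdot,\mathrm{OPT})$ is close to a function $h$ that can be computed from the data. Solutions whose distance functions are close to $h$ can be compared with low variance, so PSKM penalizes the distance from $h$.

The parameters are
$$b:=\Big\lfloor\frac m{9k}\Big\rfloor,\quad n:=kb,\quad N:=\Big\lceil\log_2\frac{40m}\delta\Big\rceil,\quad q:=\frac{8N}b,\quad \zeta:=q(1+\ln k).$$
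We assume that $b\ge1$ and $\zeta\le1/2000$. Otherwise Theorem 4.2 below holds for any choice of centers.

In its first phase, PSKM fixes a score on $\mathcal X^k$ and stores training blocks $B_1,\dots,B_{3k}$. The second phase has at most $3k$ rounds, each reading a new block. A round ends in one of three ways:

- a *selection* of one element;
- a *pass*, in which the algorithm chooses to ignore the block;
- a *miss*, in which no acceptable element arrives.

**Definition 4.1.** A *state* $(Z,i,j)$ consists of a sequence $Z$ of points, a number $i$ of passes and a number $j$ of misses. It is *terminal* if $|Z|=k$, $i=k+1$ or $j=k+1$. Its value $\mathrm{val}(Z,i,j)$ is then $\mathrm{score}(Z)$, $+\infty$ or $-\infty$, respectively.

A non-terminal state belongs to round $t=|Z|+i+j+1\le3k$. Its threshold $\mathrm{thr}(Z,i,j)$ is the $N$-th smallest of the $b$ values $\mathrm{val}(Zx,i,j)$, $x\in B_t$. Its value is
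$$\mathrm{val}(Z,i,j):=\min\big\{\mathrm{val}(Z,i+1,j),\ \max\{\mathrm{thr}(Z,i,j),\ \mathrm{val}(Z,i,j+1)\}\big\}.$$

> **Algorithm 1: PSKM**
>
> 1. Read samples $S_1,S_2,S_3$ of size $n$ and blocks $B_1,\dots,B_{3k}$ of size $b$.
> 2. Set $V:=2\min_{T\in S_1^k}R(S_1,T)+2\zeta$ and $\sigma:=\max\{(q/V)^{1/2},(q/(kV))^{1/3}\}$. Set $\theta:=\sigma/32$ and $\phi:=5\sigma V$.
> 3. If $V<k^2q$, let $h\equiv0$. Otherwise define $h(y)$ by $\frac1n\sum_{x\in S_2}(h(y)-\rho(x,y))_+=\phi$.
> 4. Let $\mathrm{score}(T):=\frac1n\sum_{y\in S_3}\big(f_T(y)+2\theta|f_T(y)-h(y)|\big)$.
> 5. Start at $(\emptyset,0,0)$. While the state $(Z,i,j)$ is not terminal, process the next $b$ examples, denoted $B'_t$, as follows.
>    - If $\mathrm{val}(Z,i,j)=\mathrm{val}(Z,i+1,j)$, move to $(Z,i+1,j)$.
>    - Otherwise, select the first $x\in B'_t$ with $\mathrm{val}(Zx,i,j)\le\mathrm{thr}(Z,i,j)$ and move to $(Zx,i,j)$. If there is no such $x$, move to $(Z,i,j+1)$.
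> 6. Return $T_{\rm out}:=Z$.

The algorithm reads at most $9kb\le m$ examples and uses only distances between them. Since $q\le V\le4$, we have $\sigma\le1$. If $V<k^2q$, then $\sigma^2=q/V$. If $V\ge k^2q$, then $\sigma^3=q/(kV)$ and $5q\le\phi\le1$. In both cases $0\le h\le2$.

### 4.1 Risk upper bound for PSKM

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $\ell:=\ln(2m/\delta)$. For every $P$, with probability at least $1-\delta$, the output of PSKM satisfies*
$$R(P,T_{\rm out})\le2R^*+O\Big(\psi(k,m/\ell,R^*)+\frac{k\ell\ln(ek)}m\Big).$$

Since $R^*\le1$, the main error term is at most of order $\min\{\sqrt{k\ell/m},\,k(\ell/m)^{2/3}\}$.

To prove the theorem, we first analyze the selection phase, then the estimates of the first phase, and then the dichotomy.

A *$q$-strategy* assigns to every sequence $Z$ of fewer than $k$ points a set $A(Z)$ with $P(A(Z))\ge q$. An *outcome* of the strategy is a sequence $(x_1,\dots,x_k)$ with $x_i\in A(x_1,\dots,x_{i-1})$ for all $i$. The strategy may depend on $P$.

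**Lemma 4.3.** *Fix a $q$-strategy. With probability at least $1-2\delta/5$, PSKM makes $k$ selections, and $\mathrm{score}(T_{\rm out})\le\mathrm{score}(T')$ for some outcome $T'$ whose points lie in the training blocks.*

*Proof.* Condition on $S_1,S_2,S_3$, which fixes the score. A *transcript* records, for each round until termination, a pass, a miss, or the position of a selected element within its block. There are at most $m^k2^{3k}$ transcripts with fewer than $k$ selections, and
$$(8m)^k\,2^{-N(k+1)}\le\delta/5. \tag{3}$$
Let $L$ be the largest score of an outcome formed from training points, with $L=-\infty$ if there is none.

*The initial value is at most $L$.* Suppose that $\mathrm{val}(\emptyset,0,0)>L$. We walk through states of value greater than $L$, keeping $Z$ consistent with the strategy. Consider such a state $(Z,i,j)$ in round $t$.

- If $B_t$ has fewer than $N$ elements in $A(Z)$, pass. By Definition 4.1, the value does not decrease.
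- Otherwise, if $\mathrm{val}(Z,i,j+1)>L$, miss.
- Otherwise $\mathrm{thr}(Z,i,j)>L$, so fewer than $N$ elements $x\in B_t$ have $\mathrm{val}(Zx,i,j)\le L$. Select some $x\in B_t\cap A(Z)$ with a larger value.

By the definition of $L$, this walk can end only with $k+1$ passes.

Now fix a transcript with $k+1$ passes, and condition on the training points at its selected positions. The blocks of its pass rounds remain independent, and the corresponding sets $A(Z)$ are fixed. Since $bq=8N$, the Chernoff bound shows that each of these blocks has fewer than $N$ elements in $A(Z)$ with probability at most $e^{-N}$. By (3), $\mathbb P[\mathrm{val}(\emptyset,0,0)>L]\le\delta/5$.

*The run has at most $k$ misses.* Fix a transcript with $k+1$ misses. Condition on all blocks except the pairs $(B_t,B'_t)$ of its miss rounds. This fixes the state $(Z,i,j)$ that the transcript prescribes in each round.

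For a miss round $t$, let $E_t$ be the event that $\mathrm{val}(Zx,i,j)>\mathrm{thr}(Z,i,j)$ for all $x\in B'_t$. The function $x\mapsto\mathrm{val}(Zx,i,j)$ depends only on later training blocks. Given all later blocks, its values on $B_t$ and $B_t'$ are therefore i.i.d. After breaking ties at random, $E_t$ implies that the $N$ smallest values all come from $B_t$. This has probability at most $2^{-N}$.

The later blocks also determine the events of the later miss rounds. Exposing the pairs in reverse order thus shows that the transcript occurs with probability at most $2^{-N(k+1)}$. By (3), the run has $k+1$ misses with probability at most $\delta/5$.

Finally, the value never increases during the run. Outside the two bad events it stays at most $L<\infty$, which rules out $k+1$ passes. Hence the run ends with $k$ selections and a score of at most $L$. ∎

Write $W:=R^*+\zeta$ and $M_y(t):=\mathbb E(t-\rho(X,y))_+$.

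**Lemma 4.4.** *Each of the following holds with probability at least $1-\delta/10$.*

*(a) $W\le V\le8W$.*

*(b) If $V\ge k^2q$, then $\phi/2\le M_y(h(y))\le2\phi$ for all $y$ in a set $G$ with $P(G)\ge1-1/m$.*

*(c) For all $k$-tuples $T,T'$ of points from the blocks $B_t,B'_t$, if $\mathrm{score}(T)\le\mathrm{score}(T')$ then*
$$R(P,T)\le R(P,T')+4\theta\,\mathbb E|f_{T'}-h|+q/\theta .$$

*Proof.* We apply Lemma 2.1 with $u=kN$. Then $u/n=q/8$, and each application fails with probability at most $2(\delta/(40m))^k$.

(a) Let $\hat R$ be the minimum in step 2. Moving each center of OPT to its nearest point in $S_1$ at most doubles the empirical risk. Taking $\lambda=1$ gives $\hat R\le2R(S_1,\mathrm{OPT})\le4R^*+q/4$, so $V\le8W$.

Next, fix a $k$-tuple of positions in $S_1$, and let $T$ be the points at these positions. In the average $R(S_1,T)$, replace the terms at these positions by evaluations of $f_T$ at fresh examples. This changes the average by at most $k/n\le q/8$. Taking $\lambda=1/2$ gives $R(S_1,T)\ge R^*/2-3q/8$. A union bound over the at most $m^k$ tuples yields $V\ge W$.

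(b) Condition on $S_1$ and fix $y$. Choose $t_-,t_+\in[0,3]$ with $M_y(t_-)=\phi/2$ and $M_y(t_+)=2\phi$. Take $\lambda=1/4$ and $B=3$, and recall that $q\le\phi/5$. The empirical version of $M_y$ on $S_2$ is then at most $0.925\phi$ at $t_-$ and at least $1.2\phi$ at $t_+$. Hence $t_-\le h(y)\le t_+$, except with probability $\delta/(10m)$. Fubini's theorem and Markov's inequality give the claim.

(c) Condition on everything except $S_3$. For each of the at most $m^k$ tuples $T$, let $g:=f_T-h$. Apply Lemma 2.1 to $g_+$ and $(-g)_+$ with $\lambda=\theta$ and $B=2$. Writing $\hat{\mathbb E}$ for the average on $S_3$, we have
$$\mathrm{score}(T)-\hat{\mathbb E}h=(1+2\theta)\hat{\mathbb E}g_+-(1-2\theta)\hat{\mathbb E}(-g)_+ .$$
Since $\theta\le1/2$, it follows that
$$\mathbb Eg-\frac q{2\theta}\ \le\ \mathrm{score}(T)-\hat{\mathbb E}h\ \le\ \mathbb Eg+4\theta\,\mathbb E|g|+\frac q{2\theta}.$$
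Use the left inequality for $T$ and the right one for $T'$. ∎

We next quantify the margin by which a $q$-strategy can beat $2R^*$. Let $r(y):=\rho(y,\mathrm{OPT})$. Let $C_1,\dots,C_k$ be the partition of $\mathcal X$ by nearest optimal center, and let $p_i:=P(C_i)$. Write $C(x)$ for the cluster of $x$ and $p(x)$ for its mass. Points $x,y$ of the same cluster satisfy $\rho(x,y)\le r(x)+r(y)$.

The *plain strategy* keeps a set $I$ of open clusters, initially $[k]$, and closes one cluster in each step. Suppose that $|I|=j$.

- If some $i\in I$ has $p_i<q/j$, the strategy allows every point. It closes the first such $i$ and sets $a_i:=1$.
- Otherwise, it allows every $x$ in an open cluster with $\mathbb P[Y\in C(x),\,r(Y)<r(x)]\le q/j$. It closes the cluster $i$ of the chosen $x$ and sets $a_i:=r(x)$.

In the second case, each open cluster contributes allowed mass at least $q/j$. So this is a $q$-strategy. For an outcome $T$, let $a(y):=a_i$ for $y\in C_i$. Then
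$$f_T\le r+a,\qquad \mathbb P[r(Y)<a(Y)]\le\sum_{j\le k}q/j\le\zeta,\qquad \mathbb E(f_T-2r)_+\le\mathbb E(a-r)_+\le\zeta. \tag{4}$$
Let $\Delta_1\ge0$ be the infimum of $\mathbb E(2r-f_T)_+$ over the outcomes of the plain strategy.

A second strategy starts with a point that is unusually useful as a center. Define
$$\mathrm{gain}(x):=\mathbb E(2r(Y)-\rho(x,Y))_+,\qquad \mathrm{loss}(x):=\mathbb E\big[\mathbb I[Y\in C(x)]\,(r(x)-r(Y))_+\big],$$
and $s(x):=\mathrm{gain}(x)-3\,\mathrm{loss}(x)$. Choose $\Delta_2$ such that $\mathbb P[s(X)>\Delta_2]\le q\le\mathbb P[s(X)\ge\Delta_2]$. The *seeded strategy* first allows every $x$ with $s(x)\ge\Delta_2$ and closes $C(x)$. It then continues as the plain strategy.

The *margin* is $\Delta:=\max\{\Delta_1,\Delta_2\}$.

**Lemma 4.5.** *There is a $q$-strategy all of whose outcomes $T$ satisfy*
$$R(P,T)+\tfrac12\mathbb E|f_T-2r|\le2R^*+\tfrac12(3\zeta-\Delta).$$

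*Proof.* The left-hand side equals $2R^*+J/2$, where
$$J:=3\,\mathbb E(f_T-2r)_+-\mathbb E(2r-f_T)_+.$$
For a plain outcome, (4) gives $J\le3\zeta-\Delta_1$.

Consider a seeded outcome with first point $x$. On $C(x)$ we have $f_T-2r\le r(x)-r$, and on the other clusters the bounds in (4) apply. Hence $\mathbb E(f_T-2r)_+\le\mathrm{loss}(x)+\zeta$. Also, $\mathbb E(2r-f_T)_+\ge\mathrm{gain}(x)$. Therefore $J\le3\zeta-s(x)\le3\zeta-\Delta_2$. Take the better of the two strategies. ∎

The next lemma is the central step. It shows that a small margin forces the radii $h$ to be close to $2r$.

**Lemma 4.6.** *If $V\ge k^2q$ and the event of Lemma 4.4(b) holds, then*
$$\mathbb E|2r-h|\le(2+5W/\phi)(\Delta+2\zeta)+2k\phi .$$

*Proof.* Fix a plain outcome $T$ such that $F:=f_T$ satisfies $\mathbb E(2r-F)_+\le\Delta+\zeta$, and let $a$ be its function from (4). Since $r-a\le2r-F$, (4) gives
$$\mathbb E(r-a)_+\le\Delta+\zeta,\qquad\mathbb E|r-a|\le\Delta+2\zeta,\qquad \mathbb Ea\le W,\qquad\mathbb EF\le2W. \tag{5}$$
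As $a$ is constant on each cluster, we also have, for every $x$,
$$a(x)p(x)\le W,\qquad\mathrm{loss}(x)\le p(x)(r(x)-a(x))_++\zeta. \tag{6}$$

*Step 1: $h$ is not much larger than $2r$.* For $p_i>0$, let $\mu_i$ be the mean of $r$ on $C_i$, and let $\mu(y):=\mu_i$ on $C_i$. For $y\in C_i\cap G$, restricting $X$ to $C_i$ gives
$$2\phi\ge M_y(h(y))\ge p_i\,(h(y)-r(y)-\mu_i).$$
Thus $(h-2r)_+\le2\phi/p_i+(\mu-r)_+$ on $C_i\cap G$. By Jensen's inequality within each cluster, $\mathbb E|\mu-a|\le\mathbb E|r-a|$. Hence $\mathbb E(\mu-r)_+=\frac12\mathbb E|r-\mu|\le\mathbb E|r-a|$, and
$$\mathbb E[\mathbb I_G\,(h-2r)_+]\le2k\phi+\Delta+2\zeta. \tag{7}$$

*Step 2: adding a random center to $T$ helps little.* Let $g(x):=\mathbb E(F(Y)-\rho(x,Y))_+$. We always have $g\le\mathbb EF\le2W$. By (4), $g\le\mathrm{gain}+\zeta=s+3\,\mathrm{loss}+\zeta$. Outside a set of mass at most $q$ we have $s(x)\le\Delta$, and there (6) gives
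$$g(x)\le\Delta+4\zeta+3p(x)(r(x)-a(x))_+ .$$
Using (5), (6) and $a\le1$, we get
$$\mathbb E[ag]\le W(\Delta+4\zeta)+3W(\Delta+\zeta)+2Wq\le W(4\Delta+9\zeta).$$
Since $F\le2a+(r-a)_+$, it follows that
$$\mathbb E[Fg]\le2\,\mathbb E[ag]+2W(\Delta+\zeta)\le10W(\Delta+2\zeta). \tag{8}$$

*Step 3: $h$ is not much smaller than $F$.* For all $x,y$,
$$4\,(F(y)-h(y))_+\,(h(y)-\rho(x,y))_+\ \le\ (F(y)-\rho(x,y))_+^2\ \le\ F(x)\,(F(y)-\rho(x,y))_+ .$$
The first inequality is AM–GM. The second holds because $F$ is non-negative and $1$-Lipschitz. Integrate over $x\in\mathcal X$ and $y\in G$. By $M_y(h(y))\ge\phi/2$ and (8),
$$2\phi\,\mathbb E[\mathbb I_G\,(F-h)_+]\le\mathbb E[Fg]\le10W(\Delta+2\zeta). \tag{9}$$

On $G$, we use $|2r-h|\le(2r-F)_++(F-h)_++(h-2r)_+$. The three terms are bounded by the choice of $T$, by (9) and by (7). The complement of $G$ contributes at most $2/m\le\zeta$. Adding these bounds proves the lemma. ∎

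*Proof of Theorem 4.2.* Apply Lemma 4.3 to the strategy of Lemma 4.5. With probability at least $1-\delta$, its event and the three events of Lemma 4.4 all hold. Let $T'$ be the outcome that it provides.

We have $|f_{T'}-h|\le|f_{T'}-2r|+|2r-h|$ and $4\theta\le1/2$. Lemmas 4.4(c) and 4.5 therefore give
$$R(P,T_{\rm out})\le2R^*+\tfrac12(3\zeta-\Delta)+4\theta\,\mathbb E|2r-h|+q/\theta. \tag{10}$$

If $V<k^2q$, then $h\equiv0$ and $4\theta\,\mathbb E|2r-h|=8\theta R^*\le\sigma V/4=q/(4\sigma)$.

If $V\ge k^2q$, then $W\le V$ implies $4\theta(2+5W/\phi)\le1/2$. Moreover, $8\theta k\phi=\frac54k\sigma^2V=5q/(4\sigma)$. By Lemma 4.6,
$$4\theta\,\mathbb E|2r-h|\le\Delta/2+\zeta+5q/(4\sigma),$$
and the margin cancels in (10).

In both cases,
$$R(P,T_{\rm out})\le2R^*+3\zeta+\frac{34q}\sigma=2R^*+3\zeta+34\min\{\sqrt{qV},\ (kV)^{1/3}q^{2/3}\}.$$
Recall that $V\le8(R^*+\zeta)$ and $q=O(k\ell/m)$. If $R^*\ge\zeta$, the minimum is $O(\psi(k,m/\ell,R^*))$. Otherwise it is at most $4\zeta$. Since $\zeta=O(k\ell\ln(ek)/m)$, the theorem follows. ∎

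### 4.2 Tightness at every approximation factor

Let $\varepsilon^*(k,m,\gamma)$ be the infimum of the values $\varepsilon$ for which some algorithm guarantees $R(P,T_{\rm out})\le(2+\gamma)R^*+\varepsilon$ with probability at least $0.9$, for all spaces and distributions. The next result holds whether the infimum ranges over sample-based or no-substitution algorithms.

**Corollary 4.7.** *Let $m\ge64k$. If $k\ge3$ and $\gamma\in[0,1]$, or if $k=2$ and $\gamma=0$, then*
$$\Omega(\Psi(k,m,\gamma))\le\varepsilon^*(k,m,\gamma)\le O(\Psi(k,m,\gamma)\ln m\,\ln(ek)).$$

*Proof.* For $\gamma>0$,
$$\psi(k,m,w)=\min\Big\{(\gamma w)^{1/2}\Big(\frac k{\gamma m}\Big)^{1/2},\ (\gamma w)^{1/3}\Big(\frac{k^{3/2}}{\sqrt\gamma\,m}\Big)^{2/3}\Big\}. \tag{11}$$
By (11), weighted AM–GM and $R^*\le1$, every constant $C$ satisfies $C\psi(k,m/\ell,R^*)\le\gamma R^*+O(\ell\Psi)$. For $\gamma=0$ this is immediate. Since $\Psi\ge k/m$, Theorem 4.2 gives the upper bound.

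For the lower bound, let $c:=2^{-11}$ and $w:=\min\{1/2,\ c^2\Psi/(4\gamma)\}$. Then $\gamma w\le c^2\Psi/4$. Also $\psi(k,m,w)\ge c\Psi/2$, directly if $w=1/2$ and by (11) otherwise.

If $w\ge32k/m$, Theorem 3.1(a) gives $\varepsilon^*\ge c\,\psi(k,m,w)-\gamma w\ge c^2\Psi/4$. Otherwise $\Psi=4\gamma w/c^2=O(k/m)$, and Theorem 3.1(b) applies. ∎

### 4.3 A single center, and the suboptimality of ERM

The exponent $2/3$ requires at least two centers.

**Proposition 4.8.** *For $m\ge2$, we have $1/(2m)\le\varepsilon^*(1,m,0)\le O(\ln(m)/m)$.*

*Proof.* For the lower bound, take a star with edges of length $1/2$, mass $1/m$ at the hub, and non-atomic mass on the leaves. The hub is absent from the sample with probability at least $1/4$, and every leaf has risk at least $2R^*+1/(2m)$.

For the upper bound, run PSKM with $\theta:=1/80$ and $h(y):=\frac1n\sum_{x\in S_2}\rho(x,y)$. The derivation of (10) is unchanged, and now $\zeta=q$.

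Let $D(x):=\mathbb E|2r(Y)-\rho(x,Y)|\in[0,2]$. As there is only one cluster, $D\le\mathrm{gain}+\mathrm{loss}=s+4\,\mathrm{loss}$. Since $s\le 2$, we have $\mathbb Es\le\Delta+2q$. Inequalities (5) and (6) do not involve $h$, and they give $\mathbb E\,\mathrm{loss}\le\Delta+2q$. Hence $\mathbb ED\le5\Delta+10q$. By convexity and Lemma 2.1, with probability at least $1-\delta/10$,
$$\mathbb E|2r-h|\le\frac1n\sum_{x\in S_2}D(x)\le10\Delta+21q.$$
Substituting into (10) gives $R(P,T_{\rm out})\le2R^*+O(q)$. ∎

Minimizing the unpenalized empirical risk does not attain these rates, even offline.

**Proposition 4.9.** *For every fixed $k$ and all large $m$, there is a distribution on which $\arg\min_{T\in S^k}R(S,T)$ has risk $2R^*+\Omega(m^{-1/2})$ with probability at least $0.15$.*

*Proof.* Let $k=1$. Join a hub $o$ to all points of two continua $U_+,U_-$, and join a point $z$ to all of $U_+$. Use the shortest-path metric with unit edges, rescaled at the end. Give $z$ mass $\beta:=m^{-3/4}$, and give $U_\pm$ non-atomic mass $(1-\beta)(1\mp m^{-1/2})/2$. Then
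$$R(P,\{z\})-2R(P,\{o\})=(1-\beta)m^{-1/2}-4\beta=\Omega(m^{-1/2}).$$

Let $n_\pm$ be the number of examples in $U_\pm$. The total sample cost of $z$ is $n_++3n_-$. That of any other example is almost surely at least $2(n_++n_--1)$. So ERM selects $z$ whenever $z\in S$ and $n_+-n_->2$. By the central limit theorem, the probability of this event tends to $\mathbb P[\mathcal N(0,1)>1]>0.15$.

For larger $k$, give this construction total mass $1/k$, and add $k-1$ sufficiently distant atoms of mass $1/k$ each. With probability tending to one, ERM selects all of these atoms and one further point. The limit above becomes $\mathbb P[\mathcal N(0,1)>k^{-1/2}]$. ∎

## 5 Discussion

We determined, up to logarithmic factors, how small the additive error of a factor-$2$ no-substitution algorithm can be. For $k\ge2$, error $\varepsilon$ requires a stream of length $\tilde\Theta(\min\{k/\varepsilon^2,(k/\varepsilon)^{3/2}\})$, and an offline algorithm that selects from the sample needs as many examples.

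The logarithmic factors remain open, as does the trade-off for $k=2$ and $\gamma>0$. Our results are statistical: PSKM runs in time $m^{O(k)}$, and we make no claim about polynomial-time algorithms.
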